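\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathcal{K}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{Causal Resolvents for Nonlinear Preferential Attachment:\\ Sharp Concentration and the Threshold for Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a preferential attachment graph, each new vertex sends $m$ edges to older vertices, choosing a vertex of degree $k$ with probability proportional to $f(k)$. Gao, van der Vaart, Castro and van der Hofstad conjectured that, for sublinear $f$, their estimator of $f$ from the degree counts of a tree is asymptotically normal at the parametric rate. We settle this conjecture by treating the $N$ edges as an autoregressive sequence and adapting Li's causal resolvent method. For concave nondecreasing $f$, put $r=f(2m)/f(m)$. If $f$ is not affine, every edge-Lipschitz statistic has Gaussian tails on the scale $N^{\max\{1/2,\,1-1/r\}}$. If moreover $r\le2$, the degree counts are jointly asymptotically normal and the conjecture holds. This covers $f(k)=k^\alpha$ for every $0<\alpha<1$ and every $m\ge1$. Both conclusions are sharp: for every $r>2$, bounded concave rules come arbitrarily close to the exponent $1-1/r$, and the conjecture fails for them.
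\end{abstract}

\section{Introduction}

Preferential attachment is a standard model of a growing network. The linear rule $f(k)=k$ is due to Barab\'asi and Albert \cite{BA}, and the sublinear rules $f(k)=k^\alpha$ to Krapivsky, Redner and Leyvraz \cite{KRL}. The targets $X_1,\dots,X_N$ of the successive edges form an autoregressive sequence, and any statistic of the graph is a function $F$ of this sequence. We ask for the smallest scale $s_N$ such that
\begin{equation}\label{eq:goal}
\PP\bigl(|F-\E F|\ge t\bigr)\le 2\exp(-t^2/s_N^2)
\end{equation}
whenever redirecting one edge changes $F$ by at most one. We also ask whether the degree counts satisfy a central limit theorem. The second question arises in statistics. Gao, van der Vaart, Castro and van der Hofstad \cite{GVCH} estimated a nondecreasing sublinear rule from the degree counts of a single tree. They proved consistency, and conjectured on the basis of simulations that the estimator is asymptotically normal at rate $\sqrt N$.

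For affine rules, the degree counts are known to be concentrated \cite{BRST} and asymptotically normal \cite{Mori,RS,BB}. For nonlinear rules on trees, branching processes give a law of large numbers \cite{RTV} and polynomial rates of convergence \cite{BBC}. The concave model of Dereich and M\"orters \cite{DM} is different, since its vertices gain edges independently. To our knowledge, neither \eqref{eq:goal} with $s_N=O(\sqrt N)$ nor the conjecture has been established even for the family $k^\alpha$. There are two obstacles.

The first is \textbf{feedback through the total weight}. Under an affine rule the total weight is deterministic, and redirecting an edge affects the future degrees of only two vertices. Under a nonlinear rule it changes the attachment probability of every vertex. Each edge then influences the $j$th edge by an amount of order $1/j$, and these influences are not summable.

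The second is an \textbf{unverified spectral hypothesis}. The fluctuation theory of urns \cite{Janson} and of general branching processes \cite{IKM} gives Gaussian limits when all secondary eigenvalues have real part below half the principal one. Gao and van der Vaart \cite{GV} treat eventually constant rules under such a hypothesis. These theories do not say which attachment rules satisfy it.

Our starting point is the matrix-decoupled inequality of Li \cite{Li}; see also \cite{KR}. Li couples two trajectories one step at a time and solves the resulting recursion with the resolvent $\Gamma=(I-H)^{-1}$ of an influence matrix $H$. The resolvent is applied to the sensitivity vector before any norm is taken. This order matters here. Influences $\theta/j$ give $(\Gamma\one)_i\asymp(N/i)^\theta$, which is unbounded but has squared Euclidean norm $O(N)$ when $\theta<1/2$. Worst-case influences give too large a value of $\theta$. We obtain the sharp value by measuring discrepancies through a second resolvent, which acts on degrees, and by estimating the total weight separately.

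Let $r=f(2m)/f(m)$, which we call the \emph{doubling ratio}. The paper makes three contributions.
\begin{itemize}[leftmargin=*]
\item \textbf{Concentration for all statistics.} Every concave, nondecreasing, non-affine rule satisfies \eqref{eq:goal} with $s_N=CN^{\max\{1/2,1-1/r\}}$ (Theorem \ref{thm:main} and Corollary \ref{cor:concave}).
\item \textbf{Optimality.} For every $r>2$, the exponent $1-1/r$ cannot be lowered, even for degree counts under bounded rules (Proposition \ref{prop:sharp}).
\item \textbf{Resolution of the conjecture.} Asymptotic normality holds for all these rules with $r\le2$, and for every $m$. For each $r>2$ there is a counterexample (Theorem \ref{thm:clt} and Corollary \ref{cor:estimator}).
\end{itemize}

\section{Problem Setup and Preliminaries}

Fix $m\ge1$ and a rule $f:\{m,m+1,\dots\}\to(0,\infty)$. Edge $j$ leaves vertex $\lceil j/m\rceil+1$ and points to a vertex $X_j\le\lceil j/m\rceil$. Every vertex, including the first, starts with degree $m$. After $j$ edges there are $n_j=\lfloor j/m\rfloor+1$ possible targets, and
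\[
D_j(v)=m+\#\{i\le j:X_i=v\},\qquad W_j=\sum_{v\le n_j}f(D_j(v)),\qquad
\PP(X_{j+1}=v\mid X_{1:j})=\frac{f(D_j(v))}{W_j}.
\]
For $m=1$ the graph is a tree. Every point of $\Omega_N=\prod_{j\le N}\{1,\dots,\lceil j/m\rceil\}$ has positive probability.

\begin{condition}[Edge-Lipschitz Statistic]\label{cond:lip}
The function $F:\Omega_N\to\mathbb R$ satisfies $|F(x)-F(y)|\le\#\{j:x_j\ne y_j\}$.
\end{condition}

Examples are the independence, matching and domination numbers, the maximum cut, the minimum bisection, and half of any degree count.

We write $\Delta g(k)=g(k+1)-g(k)$, and $\E_j$ for expectation given the first $j$ steps. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, are deterministic. They may depend on $f$, $m$, and the exponents and test functions that have been fixed. They never depend on $N$, $j$, $F$ or the history.

\medskip\noindent\textbf{Degree statistics.} Let $Z_j(k)$ be the number of $v\le n_j$ with $D_j(v)=k$. For a function $g$ of the degree, set
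\[
Z_j(g)=\sum_k g(k)Z_j(k),\qquad \bar Z_j(g)=Z_j(g)+\frac{j\bmod m}{m}\,g(m),\qquad Gg=f\cdot\Bigl(\Delta g+\frac{g(m)}m\Bigr).
\]
The correction in $\bar Z_j$ spreads the arrival of a vertex over its $m$ edges, so that
\begin{equation}\label{eq:drift}
\bar Z_{j+1}(g)-\bar Z_j(g)=\Delta g\bigl(D_j(X_{j+1})\bigr)+\frac{g(m)}m,
\qquad
\E_j\bigl[\bar Z_{j+1}(g)-\bar Z_j(g)\bigr]=\frac{Z_j(Gg)}{W_j}.
\end{equation}

\noindent\textbf{The degree resolvent.} Define
\[
\Pi_k(z)=\prod_{l=m}^{k-1}\frac{f(l)}{f(l)+z},\qquad h_z(k)=\frac1{\Pi_k(z)}\sum_{l>k}\Pi_l(z).
\]
When the series converges, $h_z(k)=\frac{f(k)}{f(k)+z}(1+h_z(k+1))$, that is,
\begin{equation}\label{eq:res}
f\,\Delta h_z=zh_z-f.
\end{equation}
If $f$ is nondecreasing and $z>0$, comparison with a geometric series gives $h_z\ge f/z$, and hence $\Delta h_z\ge0$.

\begin{condition}[Regular Rule]\label{cond:reg}
The rule $f$ is nondecreasing with bounded increments. There is $\nu>0$ with $h_\nu(m)=m$, and $h:=h_\nu$ satisfies $\ell:=\sup_k\Delta h(k)<\infty$.
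\end{condition}

In the language of branching processes, $\nu$ is the Malthusian parameter and $h$ is the reproductive value. Every concave nondecreasing rule is regular, by Proposition \ref{prop:concave} below. We call
\[
\theta_0=\frac{\ell}{1+\ell}
\]
the \emph{influence exponent} of $f$. By \eqref{eq:res} we have $f=\nu h/(1+\Delta h)$. Together with the bound on the increments of $f$, this gives
\begin{equation}\label{eq:basic}
Gh=\nu h,\qquad (1-\theta_0)\nu h\le f\le\nu h,\qquad W_j\asymp j\quad(j\ge1).
\end{equation}
Finally, put $p_k=\Pi_k(\nu)-\Pi_{k+1}(\nu)$ and $p(g)=\sum_kp_kg(k)$. This will be the limiting degree distribution.

\section{The Causal Resolvent Framework for Growing Graphs}

\subsection{The Effective Influence Matrix and Its Clock}

For $\theta\in(0,1)$, let $H_{i,j}=\theta/j$ when $1\le i<j\le N$, and $H_{i,j}=0$ otherwise. With $\Gamma=(I-H)^{-1}$, back substitution gives
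\begin{equation}\label{eq:gamma}
(\Gamma\one)_i=\prod_{j=i+1}^N\Bigl(1+\frac\theta j\Bigr)\asymp\Bigl(\frac Ni\Bigr)^\theta,
\qquad \|\Gamma\one\|_2^2\asymp N^{2\theta}B_N(\theta),\qquad B_N(\theta):=\sum_{j=1}^Nj^{-2\theta}.
\end{equation}
This matrix need not dominate the total variation influences used in \cite{Li}. It describes the growth of a weighted discrepancy. The growth rate that we actually meet is $\theta\nu/W_j$, which is random. The next lemma converts it to $\theta/j$ by using $R_j:=\bar Z_j(h)$ as a clock. By \eqref{eq:drift}, $R_{j+1}-R_j\in[1,1+\ell]$, so $R_j\asymp j$.

\begin{lemma}[Clock]\label{lem:clock}
Assume Condition \ref{cond:reg}, and work in any filtration in which $X$ is adapted and has the transition probabilities above. Let $U_j$ be adapted, with $|U_j|\le Cj^a$ and $|U_{j+1}-U_j|\le Cj^{a-1}$. For $\beta\in\mathbb C$, put $\widehat U_j=R_j^{-\beta}U_j$. Then $|\widehat U_{j+1}-\widehat U_j|\le Cj^{a-1-\re\beta}$, and
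\[
\E_j[\widehat U_{j+1}-\widehat U_j]=R_j^{-\beta}\Bigl(\E_j[U_{j+1}-U_j]-\frac{\beta\nu U_j}{W_j}+O(j^{a-2})\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\delta=(R_{j+1}-R_j)/R_j=O(1/j)$. By \eqref{eq:drift} and \eqref{eq:basic},
\[
\E_j\delta=\frac{\nu Z_j(h)}{W_jR_j}=\frac{\nu}{W_j}+O(j^{-2}).
\]
Multiply $(1+\delta)^{-\beta}=1-\beta\delta+O(j^{-2})$ by $U_j+(U_{j+1}-U_j)$ to obtain both claims.
\end{proof}

\subsection{The Concentration Theorem}

\begin{theorem}[Concentration of Edge-Lipschitz Statistics]\label{thm:main}
Assume Condition \ref{cond:reg}, and fix $\theta\in(\theta_0,1)$ with $\theta\ne1/2$. There is $C=C(f,m,\theta)$ such that, for every $N$, every $F$ satisfying Condition \ref{cond:lip}, and every $t>0$,
\[
\PP\bigl(|F-\E F|\ge t\bigr)\le2\exp\Bigl(-\frac{t^2}{C\|\Gamma\one\|_2^2}\Bigr),
\qquad \|\Gamma\one\|_2^2\asymp N^{\max\{1,2\theta\}}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
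The full proof is in the Appendix. It uses the transportation form of sequential coupling, due to Marton \cite{Marton}.

\emph{Step 1: Sequential Coupling.} Couple the graph, edge by edge, with a sequence having an arbitrary law $Q$ of relative entropy $\KL$. The change of law introduces errors $\varepsilon_j$ with $\sum_j\E\varepsilon_j^2\le\KL/2$.

\emph{Step 2: Weighted Discrepancy.} Add $\sum_v|h_{\theta\nu}(D_j(v))-h_{\theta\nu}(D'_j(v))|$ to the Hamming distance, where primes refer to the second sequence. The term $-f$ in \eqref{eq:res} cancels the probability of a new disagreement. What remains is growth at rate $\theta\nu/W_j$, forced by $\varepsilon_j$ and $|W_j-W_j'|/j$.

\emph{Step 3: Total Weight.} On centered functions, the semigroup generated by $G$ grows at rate at most $\theta_0\nu$. A quadratic functional built from it controls $W_j-\nu j$ under both laws.

\emph{Step 4: Resolvent.} By Lemma \ref{lem:clock}, an error at step $j$ costs $C(\Gamma\one)_j$. Cauchy--Schwarz bounds the expected Hamming distance by $C\|\Gamma\one\|_2\sqrt{1+\KL}$, which implies the tail bound.
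\end{proof}

When $\theta_0<1/2$, the theorem gives the bounded differences inequality of $N$ independent edges, up to a constant. Replacing $\|\Gamma\one\|_2^2$ by $N\|\Gamma\one\|_\infty^2$ would give $N^{1+2\theta}$ instead of $N$.

\section{Theoretical Comparisons and Structural Optimality}

We compute the influence exponent of a concave rule, and then show that the resulting bound is optimal.

\subsection{The Exponent of a Concave Rule}

\begin{proposition}[Concave Rules]\label{prop:concave}
Every concave nondecreasing rule satisfies Condition \ref{cond:reg}, and
\[
\theta_0=1-\frac{f(m)}{m\nu}\le1-\frac1r.
\]
Equality holds if and only if $f$ is affine.
\end{proposition}

\begin{proof}
For any rule,
\begin{equation}\label{eq:tele}
(z-\Delta f(k))\,\Pi_{k+1}(z)=f(k)\Pi_k(z)-f(k+1)\Pi_{k+1}(z).
\end{equation}
Suppose first that $f$ is affine with slope $s\ge0$, and let $z>s$. Consecutive terms of $f(k)\Pi_k(z)$ have ratio $1-(z-s)/(f(k)+z)$, so they tend to zero. Summing \eqref{eq:tele} gives $h_z(m)=f(m)/(z-s)$.

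Now let $f$ be concave, and put $\gamma=\lim_k\Delta f(k)$. For $z>0$, the sum $h_z(m)$ is strictly increasing in each value of $f$ while it is finite. Comparison with affine rules shows that it is finite for $z>\gamma$ and at least $f(m)/(z-\gamma)$. On $(\gamma,\infty)$ it therefore decreases continuously and strictly from $\infty$ to $0$, so $\nu$ exists.

The affine rule $\bar f(k)=f(2m)+(k-2m)\Delta f(2m)$ dominates $f$. By the affine formula, its Malthusian parameter is $\Delta f(2m)+\bar f(m)/m=f(2m)/m$. Hence
\begin{equation}\label{eq:nu}
\nu\le f(2m)/m,
\end{equation}
with equality exactly when $f=\bar f$.

It remains to show that $h$ is concave. Put $u=\Delta h\ge0$ and $w(k)=f(k+1)\Delta u(k)$. Taking differences in \eqref{eq:res} gives
\[
w(k)=\nu u(k)-\Delta f(k)\,(1+u(k)).
\]
Since $\Delta f(k+1)\le\Delta f(k)$,
\[
w(k+1)\ge w(k)+(\nu-\Delta f(k))\Delta u(k)=w(k)\,\frac{f(k)+\nu}{f(k+1)}.
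\]
Thus $w(k)f(k)\Pi_k(\nu)$ is nondecreasing in $k$. Also $wf\le\nu uf\le\nu^2h$, so this sequence is at most $\nu^2\sum_{l>k}\Pi_l(\nu)$, which tends to zero. Hence $w\le0$. It follows that $\ell=\Delta h(m)=m\nu/f(m)-1$, and \eqref{eq:nu} finishes the proof.
\end{proof}

\begin{corollary}\label{cor:concave}
A concave, nondecreasing, non-affine rule satisfies \eqref{eq:goal} with $s_N=CN^{\max\{1/2,1-1/r\}}$. In particular, $s_N=C\sqrt N$ for $f(k)=(k+\delta)^\alpha$ with $\delta\ge0$ and $0<\alpha<1$.
\end{corollary}

\begin{proof}
Here $\theta_0<1-1/r$. In Theorem \ref{thm:main}, take $\theta\in(\theta_0,1/2)$ if $r\le2$, and $\theta=1-1/r$ if $r>2$.
\end{proof}

\begin{remark}[Comparison with Earlier Methods]\leavevmode
\begin{enumerate}[leftmargin=*]
\item \emph{Worst-Case Influences.} One edge changes the law of $X_j$ by at most $m\sup\Delta f/(f(m)j)$ in total variation. For trees with $f(k)=k^\alpha$, inserting this in Li's theorem gives the exponent $2^\alpha-1$. That yields the scale $\sqrt N$ only for $\alpha<\log_2(3/2)\approx0.585$. Our exponent is at most $1-2^{-\alpha}$, which is below $1/2$ for all $\alpha<1$.
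\item \emph{Urns and Branching Processes.} The results of \cite{Janson,IKM} describe additive statistics once the spectrum is known. Our hypothesis can be checked from concavity and two values of $f$. Theorem \ref{thm:main} also holds at finite $N$, for non-additive statistics, and for graphs that are not trees.
\end{enumerate}
\end{remark}

\subsection{Optimality for Truncated Affine Rules}

A complex eigenvalue with large real part can destroy normality. This mechanism is familiar from search trees and urns \cite{CH,Janson}. It occurs among concave rules as soon as $r>2$.

\begin{proposition}[Large Fluctuations]\label{prop:sharp}
Fix $m\ge1$, $r>2$ and $\sigma\in(1/2,1-1/r)$. Put $b=m/(r-1)$. For all sufficiently large $K$, the rule
\[
f(k)=b+\min\{k,K\}-m
\]
is bounded and concave, has doubling ratio $r$, and has the following property. There is $\epsilon>0$ such that, for any deterministic numbers $a_{N,k}$,
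\[
\liminf_{N\to\infty}\PP\Bigl(\max_{m\le k<K}|Z_N(k)-a_{N,k}|\ge N^\sigma\Bigr)\ge\epsilon.
\]
\end{proposition}

\begin{proof}
Take $K\ge2m$, so that the doubling ratio is $1+m/b=r$, and put $x=f(K)$. Let $\re z>0$ and $z\ne1$. Summing \eqref{eq:tele} over $k<K$ and adding the geometric tail gives
\[
h_z(m)=\frac b{z-1}-\frac{x\Pi_K(z)}{z(z-1)}.
\]
So $h_z(m)=m$ exactly when
\begin{equation}\label{eq:root}
z\bigl(b-m(z-1)\bigr)-x\Pi_K(z)=0.
\end{equation}
Writing $\Gamma_{\!E}$ for Euler's gamma function, we have
\[
x\Pi_K(z)=\frac{\Gamma_{\!E}(b+z)\,\Gamma_{\!E}(x+1)}{\Gamma_{\!E}(b)\,\Gamma_{\!E}(x+z)}
=(1+o(1))\frac{\Gamma_{\!E}(b+z)}{\Gamma_{\!E}(b)}\,x^{1-z}
\]
as $K\to\infty$, uniformly for $z$ near $1$. Substitute $z=1+w/\log x$. The left side of \eqref{eq:root} converges to $b(1-e^{-w})$, locally uniformly in $w$. By Hurwitz's theorem it has zeros $w_K\to2\pi i$. Thus $h_z(m)=m$ has nonreal solutions $z_K\to1$.

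By \eqref{eq:nu}, $1/\nu\ge1-1/r$. We may therefore fix a large $K$ for which $z=z_K$ satisfies $\tau:=\re z/\nu>\sigma$. Since $z$ is not real, $m=|h_z(m)|<h_{\re z}(m)$, so $\tau<1$.

The function $g=h_z$ is constant on $\{k\ge K\}$, and $Gg=zg$ by \eqref{eq:res}. Put $M_j=R_j^{-z/\nu}\bar Z_j(g)$. By \eqref{eq:drift} and Lemma \ref{lem:clock} with $a=1$,
\[
|M_{j+1}-M_j|\le Cj^{-\tau},\qquad |\E_j[M_{j+1}-M_j]|\le Cj^{-1-\tau}.
\]
As $\tau>1/2$, the sequence $M_j$ converges in $L^2$ to a limit $M$, and $\E_iM=M_i+O(1)$. The event $X_1=\dots=X_i=1$ has positive probability. On it, $\bar Z_i(g)=i+O(1)$, so $|M_i|\asymp i^{1-\tau}$ for large $i$. Hence $M$ is almost surely finite but is not essentially bounded.

Choose constants with $c_1N^\tau\le R_N^\tau\le c_2N^\tau$, and choose $A$ with $\PP(|M|<A)>0$. We also have $\PP(|M|>(c_2A+2)/c_1)>0$. For large $N$, each of the events
\[
|\bar Z_N(g)|\le c_2AN^\tau,\qquad |\bar Z_N(g)|\ge(c_2A+2)N^\tau
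\]
therefore has probability at least some $\epsilon>0$. Any deterministic number is at distance at least $N^\tau$ from $\bar Z_N(g)$ throughout one of these events. Finally, $\bar Z_N(g)$ is a deterministic number plus $\sum_{k<K}(g(k)-g(K))Z_N(k)$. Since $\tau>\sigma$, the claim follows.
\end{proof}

\section{Application to Estimating the Attachment Rule}

\subsection{Asymptotic Normality of the Degree Counts}

Let $\pi_k=f(k)p_k/(m\nu)$. This is a probability distribution, by Lemma \ref{lem:semi} in the Appendix. The same lemma constructs a solution $g_t$ of $\partial_tg_t=Gg_t$ with $g_0=g$.

\begin{theorem}[Central Limit Theorem]\label{thm:clt}
Assume Condition \ref{cond:reg} with $\theta_0<1/2$. Let $g$ be real, eventually constant and not identically zero, with $p(g)=0$. Then
\[
\frac{Z_N(g)}{\sqrt N}\Longrightarrow\mathcal N\bigl(0,\sigma^2(g)\bigr),
\qquad
\sigma^2(g)=\nu\int_0^\infty e^{-\nu t}\Var_\pi(\Delta g_t)\,dt\in(0,\infty).
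\]
In particular, any finite family of the variables $(Z_N(k)-p_kN/m)/\sqrt N$ converges to a nondegenerate centered Gaussian vector.
\end{theorem}

The proof is in the Appendix. As a check, take $m=1$, $f\equiv1$ and $g=\one_{\{1\}}-1/2$. Then $\nu=1$ and $g_t=e^{-t}g$. The formula gives $1/12$, the classical variance constant for the leaves of a random recursive tree.

\subsection{The Conjecture on the Empirical Estimator}

The rule is identifiable only up to a constant factor. The estimator of \cite{GVCH} for $f(k)/\nu$ is
\[
\hat f_N(k)=\frac{\sum_{l>k}Z_N(l)}{Z_N(k)},
\]
which we set to $+\infty$ if the denominator vanishes. It does not require the order in which the vertices arrived.

\begin{corollary}[Threshold for Normality]\label{cor:estimator}
Fix $m\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $f$ be concave and nondecreasing, with $r\le2$, and not proportional to $k$. Then, for every $k$, the variable $\sqrt N(\hat f_N(k)-f(k)/\nu)$ converges to a nondegenerate centered normal law. The convergence is joint over any finite set of $k$.
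\item For every $r>2$ there are a bounded, concave, nondecreasing rule with doubling ratio $r$, and a degree $k$, for which this sequence is not tight.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) An affine rule with $r=2$ is proportional to $k$, so Proposition \ref{prop:concave} gives $\theta_0<1/2$. Let $g=\one_{\{l>k\}}-(f(k)/\nu)\one_{\{k\}}$. Then $p(g)=0$ and $\hat f_N(k)-f(k)/\nu=Z_N(g)/Z_N(k)$. Theorem \ref{thm:clt} and Slutsky's lemma give a normal limit with variance $m^2\sigma^2(g)/p_k^2$. Linear combinations give joint convergence.

(ii) Take the rule of Proposition \ref{prop:sharp}. Whenever the estimators are finite,
\[
\frac{Z_N(k)}{n_N}=\frac1{1+\hat f_N(k)}\prod_{l=m}^{k-1}\frac{\hat f_N(l)}{1+\hat f_N(l)}.
\]
The right side is a Lipschitz function of the estimators. Tightness for all $k<K$ would therefore make every $(Z_N(k)-p_kn_N)/\sqrt N$ with $k<K$ tight. This contradicts Proposition \ref{prop:sharp}.
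\end{proof}

For $f(k)=k^\alpha$ with $0\le\alpha<1$, the delta method now shows that
\[
\hat\alpha=\frac{\log\bigl(\hat f_N(m+1)/\hat f_N(m)\bigr)}{\log(1+1/m)}
\]
is an asymptotically normal estimator of $\alpha$ at rate $\sqrt N$. The linear rule excluded in (i) belongs to the known affine case.

\section{Conclusion and Future Work}

Among concave rules with doubling ratio $r$, the worst fluctuation exponent is $\max\{1/2,1-1/r\}$. The transition at $r=2$ occurs where $\|\Gamma\one\|_2^2$ ceases to be of order $N$. The normality conjecture is true up to this point, including for all sublinear powers, and has counterexamples at every larger ratio.

Three questions remain.
\begin{enumerate}[leftmargin=*]
\item \textbf{Individual Rules.} Our exponent is optimal over the class with a given ratio, but need not be optimal for each member. Is the best scale in \eqref{eq:goal} determined by $\lim\Delta f$ and the complex solutions of $h_z(m)=m$?
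\item \textbf{Constants Near the Linear Rule.} We have not tracked how the constant in Corollary \ref{cor:concave} grows as $\alpha\uparrow1$.
\item \textbf{Other Limit Laws.} For statistics such as the matching number or the maximum cut, we obtain Gaussian tails but no limit distribution.
\end{enumerate}

\appendix
\section{Appendix: Proofs of Theorems \ref{thm:main} and \ref{thm:clt}}

Condition \ref{cond:reg} is assumed throughout. Let $\mathcal D$ be the set of real functions $g$ for which $g/h$ and $\Delta g$ are bounded. It contains $f$ and all bounded functions. For $g\in\mathcal D$ we have $|Gg|\le Ch$. Write $\mathcal D_0=\{g\in\mathcal D:p(g)=0\}$.

The first lemma uses the standard combination of an $h$-transform and Doeblin's argument; compare \cite{BCG}.

\begin{lemma}[Semigroup Bound]\label{lem:semi}
The sequence $p$ is a probability distribution with $p(f)=m\nu$. For each $g\in\mathcal D_0$ there are functions $g_t$, $t\ge0$, with $g_0=g$, $\partial_tg_t=Gg_t$, $p(Gg_t)=0$, and
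\[
|g_t|+|Gg_t|\le Ce^{\theta_0\nu t}h,\qquad |\Delta g_t|\le Ce^{\theta_0\nu t}.
\]
If $g$ is eventually constant, then also $|\partial_t^2g_t|\le Ce^{\theta_0\nu t}h$.
\end{lemma}

\begin{proof}
Using \eqref{eq:res} and $h(m)=m$, we compute
\[
\mathcal Au(k):=\frac{G(hu)(k)}{h(k)}-\nu u(k)
=\frac{f(k)h(k+1)}{h(k)}\,\Delta u(k)+\frac{f(k)}{h(k)}\bigl(u(m)-u(k)\bigr).
\]
This is the generator of a Markov chain, which does not explode because its rates are $O(k)$. Let $T_t$ be its semigroup. By \eqref{eq:basic}, the chain resets to $m$ at rate at least $(1-\theta_0)\nu$ from every state. Two copies can share resets at this rate. Hence there is an invariant law $\rho$, and
\begin{equation}\label{eq:doeblin}
\|T_tu-\rho(u)\|_\infty\le2e^{-(1-\theta_0)\nu t}\|u\|_\infty.
\end{equation}
If $u$ and $\mathcal Au$ are bounded, the backward equation and Dynkin's formula give $\partial_tT_tu=\mathcal AT_tu=T_t\mathcal Au$ pointwise, and $\rho(\mathcal Au)=0$.

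This applies to $u=g/h$ for every $g\in\mathcal D$. The probability distribution $\tilde p$ proportional to $\rho/h$ thus satisfies $\tilde p(Gg)=\nu\tilde p(g)$. Taking $g=\one_{\{l>k\}}$ gives $f(k)\tilde p_k=\nu\sum_{l>k}\tilde p_l$ for all $k$, which forces $\tilde p=p$. Taking $g=1$ gives $p(f)=m\nu$.

Whenever $\phi/h$ is bounded, define $\phi_t=e^{\nu t}h\,T_t(\phi/h)$. If $p(\phi)=0$, then $p(\phi_t)=0$, and \eqref{eq:doeblin} gives $|\phi_t|\le Ce^{\theta_0\nu t}h$. For $g\in\mathcal D_0$, apply this to $g$ and to $Gg$, and note that $\partial_tg_t=Gg_t=(Gg)_t$. The identity $\Delta g_t=Gg_t/f-g_t(m)/m$ gives the bound on $\Delta g_t$.

If $g$ is eventually constant, then $Gg$ is a multiple of $f$ plus a finitely supported function. So $Gg\in\mathcal D_0$, and applying the preceding bounds to $Gg$ proves the last claim.
\end{proof}

For a law $Q$ on $\Omega_N$, let $\KL$ be its relative entropy with respect to the law of $X_{1:N}$. Let $\varepsilon_j$ be the total variation distance between the two conditional laws of edge $j+1$, given the same first $j$ edges. Pinsker's inequality and the chain rule give
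\begin{equation}\label{eq:pinsker}
\sum_{j<N}\E_Q\varepsilon_j^2\le\KL/2.
\end{equation}
Constants below do not depend on $Q$, and sums over $j$ start at $1$.

\begin{lemma}[Degree Statistics under a Change of Law]\label{lem:energy}
Let $\theta\in(\theta_0,1)\setminus\{1/2\}$ and $g\in\mathcal D_0$. Then
\[
\sum_{j<N}j^{-1-\theta}\|\bar Z_j(g)\|_{L^2(Q)}\le C\sqrt{B_N(\theta)(1+\KL)}.
\]
The same bound holds with $W_j-\nu j$ in place of $\bar Z_j(g)$.
\end{lemma}

\begin{proof}
Choose $\vartheta\in(\theta_0,\theta)$ on the same side of $1/2$ as $\theta$. Regard $y_j(t)=\bar Z_j(g_t)$ as an element of $L^2([0,\infty),e^{-2\vartheta\nu t}dt)$, and put $V_j=\|y_j\|^2$. By \eqref{eq:drift} and Lemma \ref{lem:semi},
\[
\|y_{j+1}-y_j\|\le C,\qquad\|y_j\|\le Cj,\qquad
\Bigl\|\E_j[y_{j+1}-y_j]-\frac{\partial_ty_j}{W_j}\Bigr\|\le\frac Cj,
\]
where $\E_j$ uses the preferential attachment kernel. Integration by parts gives $2\langle y_j,\partial_ty_j\rangle=2\vartheta\nu V_j-y_j(0)^2$. Therefore
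\[
\E_j[V_{j+1}-V_j]\le\frac{2\vartheta\nu V_j-\bar Z_j(g)^2}{W_j}+C.
\]
Put $\widehat V_j=R_j^{-2\vartheta}V_j$. Lemma \ref{lem:clock}, with $a=2$ and $\beta=2\vartheta$, gives a constant $c>0$ such that, for every history,
\[
\E_j[\widehat V_{j+1}-\widehat V_j]\le Cj^{-2\vartheta}-cj^{-1-2\vartheta}\bar Z_j(g)^2.
\]
The same lemma, applied to $\|y_j\|$ with $a=1$ and $\beta=\vartheta$, shows that $\widehat V_j^{1/2}$ changes by at most $Cj^{-\vartheta}$ in one step. The possible values of $\widehat V_{j+1}$ thus lie in an interval of length $C(j^{-\vartheta}\widehat V_j^{1/2}+j^{-2\vartheta})$. Using the kernel of $Q$ changes the conditional mean by at most $\varepsilon_j$ times this length.

Fix $n\le N$, and let $A_n=\max_{j\le n}\E_Q\widehat V_j$. Sum the resulting inequalities, and use Cauchy--Schwarz and \eqref{eq:pinsker}. For every $n'\le n$ this gives
\[
\E_Q\widehat V_{n'}+c\sum_{j<n'}j^{-1-2\vartheta}\E_Q\bar Z_j(g)^2
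\le CB_n(\vartheta)+C\sqrt{A_nB_n(\vartheta)\KL}.
\]
Maximizing over $n'$ shows that $A_n\le CB_n(\vartheta)(1+\KL)$. Consequently
\[
\sum_{j<n}j^{-1-2\vartheta}\E_Q\bar Z_j(g)^2\le CB_n(\vartheta)(1+\KL).
\]
By Cauchy--Schwarz, the indices $2^i\le j<\min\{2^{i+1},N\}$ contribute at most
\[
C\,2^{-i(\theta-\vartheta)}\sqrt{B_{2^{i+1}}(\vartheta)(1+\KL)}
\]
to the sum in the statement. If $\theta<1/2$, these contributions add up to at most $CN^{1/2-\theta}\sqrt{1+\KL}$. If $\theta>1/2$, they add up to at most $C\sqrt{1+\KL}$. This proves the first claim. For the second, take $g=f-m\nu\in\mathcal D_0$, for which $\bar Z_j(g)=W_j-\nu j+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $z=\theta\nu$ and $\Psi=h_z$. We first show that $\Psi$ is finite with bounded increments. Let $L=1/(\theta-\theta_0)$. By \eqref{eq:res} and \eqref{eq:basic},
\[
f+Lf\Delta h\le\nu h+L\theta_0\nu h=zLh.
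\]
Equivalently, $\frac{f(k)}{f(k)+z}(1+Lh(k+1))\le Lh(k)$. Iterating this inequality gives $\Psi\le Lh$. Hence $0\le\Delta\Psi=z\Psi/f-1\le C$.

Let $Q$ be any law on $\Omega_N$. We construct $X$ together with $Y\sim Q$. Given both pasts, draw $(X_{j+1},\widetilde Y_{j+1})$ from a maximal coupling of the preferential attachment kernels at $X_{1:j}$ and $Y_{1:j}$. Then draw $Y_{j+1}$ from the kernel of $Q$ at $Y_{1:j}$, maximally coupled with $\widetilde Y_{j+1}$. These last two variables differ with conditional probability $\varepsilon_j=\varepsilon_j(Y_{1:j})$.

Let primes refer to $Y$, and define
\begin{align*}
\Phi_j&=\sum_v|\Psi(D_j(v))-\Psi(D_j'(v))|,&
S_j&=\sum_v|f(D_j(v))-f(D_j'(v))|,\\
U_j&=\Phi_j+\#\{i\le j:X_i\ne Y_i\}.
\end{align*}
Then $U_1=0$ and $|U_{j+1}-U_j|\le C$.

We first compute the drift of $U_j$ with $\widetilde Y_{j+1}$ in place of $Y_{j+1}$. Consider a vertex with degrees $d$ and $d'$ in the two graphs. If $d>d'$, the order cannot be reversed in one step. By \eqref{eq:res}, the term of this vertex in $\Phi_j$ has drift
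\[
\frac{(f\Delta\Psi)(d)}{W_j}-\frac{(f\Delta\Psi)(d')}{W_j'}
\le\frac{z|\Psi(d)-\Psi(d')|-|f(d)-f(d')|}{W_j}+(f\Delta\Psi)(d')\Bigl|\frac1{W_j}-\frac1{W_j'}\Bigr|.
\]
If $d<d'$, the drift is the negative of the left side, and the same upper bound holds because $f$ and $\Psi$ are nondecreasing. If $d=d'$, maximal coupling selects this vertex in exactly one graph with probability $f(d')|1/W_j-1/W_j'|$, so the bound holds again. Summing over vertices, the drift of $\Phi_j$ is at most
\[
\frac{z\Phi_j-S_j+C|W_j-W_j'|}{W_j}.
\]
For weight vectors $w,w'$ with sums $W\ge W'$, we have $\sum_v(w_v/W-w_v'/W')_+\le\sum_v(w_v-w_v')_+/W$. By symmetry, the conditional probability that $X_{j+1}\ne\widetilde Y_{j+1}$ is at most $S_j/\max\{W_j,W_j'\}\le S_j/W_j$. This cancels the term $-S_j/W_j$ above. Restoring $Y_{j+1}$ costs at most $C\varepsilon_j$, so
\[
\E_j[U_{j+1}-U_j]\le\frac{\theta\nu U_j}{W_j}+C\varepsilon_j+C\,\frac{|W_j-W_j'|}{j}.
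\]

Apply Lemma \ref{lem:clock} with $a=1$, $\beta=\theta$ and the clock of $X$, and sum over $j$:
\[
\E U_N\le C\sum_{j<N}\Bigl(\frac Nj\Bigr)^\theta\Bigl(\E\varepsilon_j+\frac{1+\E|W_j-\nu j|+\E|W_j'-\nu j|}{j}\Bigr).
\]
Bound the terms with $\varepsilon_j$ by Cauchy--Schwarz and \eqref{eq:pinsker}. Bound the terms with $W_j$ and $W_j'$ by Lemma \ref{lem:energy}, applied to the law of $X$ and to $Q$. With \eqref{eq:gamma} and Condition \ref{cond:lip}, we obtain
\[
|\E_QF-\E F|\le\E U_N\le C_0\|\Gamma\one\|_2\sqrt{1+\KL}.
\]

Suppose that the event $\{F-\E F\ge t\}$ has probability $q>0$, and let $Q$ be the law conditioned on it. Then $\KL=\log(1/q)$, so $q\le e^{1-x}$ with $x=t^2/(C_0^2\|\Gamma\one\|_2^2)$. The same holds for $-F$. Since $\min\{1,2e^{1-x}\}\le2e^{-x/3}$ for $x\ge0$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Fix $\theta\in(\theta_0,1/2)$ and write $\gamma_j=(N/j)^\theta$. We use Lemma \ref{lem:energy} with $\KL=0$.

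\emph{Law of large numbers.} For each $\phi\in\mathcal D_0$ we have $\|\bar Z_n(\phi)\|_{L^2}=o(n)$. Indeed, suppose that $\|\bar Z_n(\phi)\|_{L^2}\ge\epsilon n$ for infinitely many $n$. The increments are bounded, so the norm stays above $\epsilon n/2$ on an interval $[n,(1+c_\epsilon)n]$. That interval contributes at least a constant multiple of $n^{1-\theta}$ to the sum in Lemma \ref{lem:energy}. This contradicts the bound $O(n^{1/2-\theta})$.

Taking $\phi=\one_{\{k\}}-p_k$ and $\phi=f-m\nu$ gives $Z_j(k)/j\to p_k/m$ and $W_j/j\to\nu$ in $L^2$. Put
\[
\eta_j=\sum_kf(k)\Bigl|\frac{Z_j(k)}j-\frac{p_k}m\Bigr|
=\frac{W_j}j-\nu+2\sum_kf(k)\Bigl(\frac{p_k}m-\frac{Z_j(k)}j\Bigr)_+.
\]
By dominated convergence, $\E\eta_j\to0$. Since $\eta_j\le C$, also $\|\eta_j\|_{L^2}\to0$.

\emph{Martingale approximation.} Let $\psi_j=g_{t_j}$, where $t_j=\nu^{-1}\log(N/j)$. Thus $\psi_N=g$. By Taylor's formula and Lemma \ref{lem:semi},
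\[
\Bigl|\psi_{j+1}-\psi_j+\frac{G\psi_{j+1}}{\nu j}\Bigr|\le\frac{C\gamma_j}{j^2}\,h.
\]
Let $\xi_{j+1}$ be $\Delta\psi_{j+1}(D_j(X_{j+1}))$ minus its conditional mean, so that $|\xi_{j+1}|\le C\gamma_j$. By \eqref{eq:drift},
\[
\bar Z_{j+1}(\psi_{j+1})-\bar Z_j(\psi_j)
=\xi_{j+1}+Z_j(G\psi_{j+1})\Bigl(\frac1{W_j}-\frac1{\nu j}\Bigr)+O(\gamma_j/j).
\]
Since $p(G\psi_{j+1})=0$ and $|G\psi_{j+1}|\le C\gamma_jf$, we have $|Z_j(G\psi_{j+1})|\le C\gamma_j\,j\,\eta_j$. Also $\bar Z_1(\psi_1)=O(N^\theta)$. Summing over $j$ gives
\[
\E\Bigl|Z_N(g)-\sum_{j<N}\xi_{j+1}\Bigr|
\le CN^\theta+CN^\theta\sum_{j<N}j^{-1-\theta}\|\eta_j\|_{L^2}\|W_j-\nu j\|_{L^2}.
\]
For fixed $J$, the indices $j\le J$ contribute $O(N^\theta)$. By Lemma \ref{lem:energy}, the others contribute at most $C\sqrt N\sup_{j>J}\|\eta_j\|_{L^2}$. The right side is therefore $o(\sqrt N)$.

\emph{Conditional variance.} The degree of the next target has law $f(k)Z_j(k)/W_j$, which is within $C\eta_j$ of $\pi$ in total variation. Hence
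\[
\E_j\xi_{j+1}^2=\Var_\pi(\Delta\psi_{j+1})+O(\gamma_j^2\eta_j).
\]
Because $2\theta<1$ and $\E\eta_j\to0$, the sum $N^{-1}\sum_{j<N}\gamma_j^2\eta_j$ tends to zero in $L^1$. The function $x\mapsto\Var_\pi(\Delta g_{\nu^{-1}\log(1/x)})$ is continuous on $(0,1]$ and is $O(x^{-2\theta})$. Its Riemann sums therefore converge to its integral, which is $\sigma^2(g)$. Thus $N^{-1}\sum_{j<N}\E_j\xi_{j+1}^2\to\sigma^2(g)$ in probability.

We now use the martingale central limit theorem \cite[Corollary 3.1]{HH}. If the differences in a martingale array are bounded by a deterministic $o(1)$, and the sums of their conditional variances converge in probability to a constant $\sigma^2$, then the row sums converge to $\mathcal N(0,\sigma^2)$. It applies to $\xi_{j+1}/\sqrt N=O(N^{\theta-1/2})$ and proves the stated convergence.

Finally, $g$ is nonconstant, since it is nonzero and $p(g)=0$. So $\Delta g$ is nonzero somewhere and vanishes eventually. As $\pi$ has full support, $\Var_\pi(\Delta g)>0$, and continuity at $t=0$ gives $\sigma^2(g)>0$. Every nontrivial finite linear combination of the variables $Z_N(k)-p_kN/m$ equals $Z_N(g)+O(1)$ for such a $g$. The Cram\'er--Wold theorem gives the joint statement.
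\end{proof}

\end{document}
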